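# A Short Proof of Global Levitin–Polyak Well-Posedness for Parametric Set Optimization Problems with Continuous Compact-Valued Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tahu, Dhingra, Kumar and Garg proved that a parametric set optimization problem is globally Levitin–Polyak (LP) well-posed at a parameter where the constraint map, and the objective map at each feasible point, are continuous and compact-valued. Their proof relies on a stability theorem of Han and Huang. We prove the same result directly from the definitions, by inserting a finite set between two strictly ordered objective values. The stability theorem becomes a corollary. The argument also applies when the objective map is only cone-continuous with cone-compact values at those points.

*2020 Mathematics Subject Classification.* 49J53, 49K40, 90C31.

*Key words and phrases.* Parametric set optimization, $l$-weak minimal solution, Levitin–Polyak well-posedness, upper semicontinuity.

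## 1. Introduction

In set optimization, feasible points are compared through order relations between their image sets, such as those of Kuroiwa [7]; see [5] for a general account. Well-posedness asks whether approximate solutions must approach exact ones. For scalar problems, Levitin and Polyak [8] allowed the approximate solutions to be slightly infeasible, and Zolezzi [12] allowed the problem to vary with a parameter.

Khoshkhabar-amiranloo [6] described LP well-posedness of set optimization problems through convergence of approximate solution sets. Han and Huang [3] obtained upper semicontinuity of the weak minimal solution map under continuity and compactness assumptions. More recently, Peng et al. [10] used cone-continuity to obtain LP well-posedness for parametric problems ordered by improvement sets. Han [2] treated compactness and stability of approximate weak minimal solution sets for a cone-continuous objective with cone sequentially compact values on a fixed compact set.

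Tahu, Dhingra, Kumar and Garg [11] introduced global LP well-posedness for parametric set optimization problems. Their Theorem 4.12 derives this property from continuity and compact-valuedness of the data at the reference parameter. It is the only result of [11] that obtains well-posedness from assumptions on the data alone, and we regard it as the main theorem. Its proof has three stages. The theorem of Han and Huang supplies a limit of exact solutions of the perturbed problems. A sequential argument in the image space then passes a set inequality to the limit. Finally, minimality is transferred from one limit point to another.

The proof given here needs none of these stages. If a cluster point of a minimizing sequence were not a solution, a finite set would fit strictly between its value and a better value. A single perturbed problem would then force this finite set to lie strictly below itself, which is impossible.

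The ingredients have precedents. Eichfelder, Quintana and Rocktäschel [1, proof of Theorem 3.5] cover a compact objective value by finitely many translates of the open cone, in order to approximate a set problem by multiobjective problems. Approximating compact sets by finitely generated upper sets is also familiar in domain theory; see [4]. A shifted open upper set containing an objective value appears in [2, proof of Theorem 4.7]. Our contribution is to let one finite set both carry the inequalities to the perturbed problem and yield the contradiction.

Section 2 fixes the notation. Section 3 contains the proof and its extension to cone-continuous objectives. Section 4 recovers the characterizations of global LP well-posedness from [11] and deduces the theorem of Han and Huang.

## 2. Preliminaries

Let $X$, $Y$, $Z$ be real normed spaces and let $T\subseteq Z$ be nonempty. Let $K\subseteq Y$ be a closed convex pointed cone with nonempty interior, and fix $e\in\operatorname{int}K$. For $A,B\subseteq Y$, write

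$$A\le_K^l B\iff B\subseteq A+K,\qquad A<_K^l B\iff B\subseteq A+\operatorname{int}K.$$

Since $K+\operatorname{int}K\subseteq\operatorname{int}K$, the relation $<_K^l$ is transitive, and composing it with $\le_K^l$ on either side gives $<_K^l$ again.

The symbols $\mathcal B_X(r)$ and $\mathcal B_X[r]$ stand for the open and closed balls of radius $r$ about the origin of $X$. We put $d(x,Q):=\inf_{q\in Q}\|x-q\|$ and $ex(U,Q):=\sup_{x\in U}d(x,Q)$, with $d(x,\emptyset)=+\infty$ and $ex(\emptyset,Q)=0$. For sets $U_n\subseteq X$, the set $\operatorname{Ls}U_n$ consists of all limits of sequences $x_k\in U_{n_k}$ with $n_1<n_2<\cdots$.

**Definition 2.1** ([5]). A set-valued map $G$ is

(i) *upper semicontinuous* at $\bar p$ if each open set containing $G(\bar p)$ contains $G(p)$ for all $p$ near $\bar p$;

(ii) *lower semicontinuous* at $\bar p$ if each open set meeting $G(\bar p)$ meets $G(p)$ for all $p$ near $\bar p$;

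(iii) *continuous* at $\bar p$ if both conditions hold.

Consider maps $M:T\rightrightarrows X$ and $F:X\times T\rightrightarrows Y$, with $M(t)\ne\emptyset$ and $F(x,t)\neq\emptyset$ whenever $t\in T$ and $x\in M(t)$. They define the problems

$$(\mathrm P(t))\qquad \operatorname{Min}\ F(x,t)\quad\text{subject to}\quad x\in M(t).$$

A point $u\in M(t)$ is an *$l$-weak minimal solution* of $(\mathrm P(t))$ if, for every $z\in M(t)$,

$$F(z,t)<_K^l F(u,t)\ \Longrightarrow\ F(u,t)<_K^l F(z,t).\tag{2.1}$$

These points form the set $l\text{-WMin}(F,t)$.

We need two elementary facts.

**Lemma 2.1.**

(i) *If $Q\subseteq X$ is compact and $d(x_n,Q)\to0$, then a subsequence of $\{x_n\}$ converges to a point of $Q$.*

(ii) *If $Y\neq\{0\}$, then no nonempty finite set $C\subseteq Y$ satisfies $C<_K^l C$.*

*Proof.* (i) Choose $q_n\in Q$ with $\|x_n-q_n\|\to0$ and take a convergent subsequence of $\{q_n\}$.

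(ii) Pointedness gives $0\notin\operatorname{int}K$, so the relation $y'-y\in\operatorname{int}K$ is a strict partial order on $Y$. The finite set $C$ has a minimal element for this order, and that element is not in $C+\operatorname{int}K$. □

## 3. Global LP well-posedness

We use the notions of [11, Definitions 4.4 and 4.5].

**Definition 3.1.** Let $t_n\to\bar t$ in $T$. A sequence $\{x_n\}$ in $X$ is a *global LP minimizing sequence* for $(\mathrm P(\bar t))$ corresponding to $\{t_n\}$ if there are $\varepsilon_n\downarrow0$ and $u_n\in l\text{-WMin}(F,t_n)$ such that, for all $n$,

$$x_n\in M(t_n)+\mathcal B_X[\varepsilon_n],\qquad F(x_n,t_n)\le_K^l F(u_n,t_n)+\varepsilon_ne.\tag{3.1}$$

The problem $(\mathrm P(\bar t))$ is *globally LP well-posed* if, for every $t_n\to\bar t$, each such sequence has a subsequence converging to a point of $l\text{-WMin}(F,\bar t)$.

We now prove the main result.

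**Theorem 3.1** ([11, Theorem 4.12]). *Let $\bar t\in T$. Suppose that*

(i) *$M(\bar t)$ is compact and $M$ is continuous at $\bar t$;*

(ii) *for every $x\in M(\bar t)$, the set $F(x,\bar t)$ is compact and $F$ is continuous at $(x,\bar t)$.*

*Then $(\mathrm P(\bar t))$ is globally LP well-posed.*

*Proof.* Let $t_n,x_n,u_n,\varepsilon_n$ be as in Definition 3.1. For each $r>0$, upper semicontinuity of $M$ gives $M(t_n)\subseteq M(\bar t)+\mathcal B_X(r)$ for large $n$. Hence $d(x_n,M(\bar t))\to0$. By Lemma 2.1(i), after passing to a subsequence, $x_n\to\bar x\in M(\bar t)$.

Suppose $\bar x\notin l\text{-WMin}(F,\bar t)$. Then $Y\ne\{0\}$, and for some $z\in M(\bar t)$ the open set $F(z,\bar t)+\operatorname{int}K$ contains $F(\bar x,\bar t)$. For each $y\in F(\bar x,\bar t)$, choose $\delta_y>0$ so that $c_y:=y-2\delta_ye$ is still in this open set. Since $y\in c_y+\delta_ye+\operatorname{int}K$, finitely many of the open sets $c_y+\delta_ye+\operatorname{int}K$ cover the nonempty compact set $F(\bar x,\bar t)$. Let $C$ consist of the corresponding points $c_y$, and let $\delta>0$ be the least of the corresponding $\delta_y$. Then

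$$F(z,\bar t)<_K^l C,\qquad C+\delta e<_K^l F(\bar x,\bar t).\tag{3.2}$$

The first relation says that $F(z,\bar t)$ meets each of the finitely many open sets $c-\operatorname{int}K$, $c\in C$. By lower semicontinuity of $F$, it persists near $(z,\bar t)$. The second says that $F(\bar x,\bar t)$ lies in the open set $C+\delta e+\operatorname{int}K$. By upper semicontinuity of $F$, it persists near $(\bar x,\bar t)$. By lower semicontinuity of $M$, each neighbourhood of $z$ meets $M(t_n)$ for large $n$. We can therefore fix an index $n$ with $\varepsilon_n\le\delta$ and a point $z'\in M(t_n)$ such that

$$F(z',t_n)<_K^l C,\qquad C+\delta e<_K^l F(x_n,t_n).\tag{3.3}$$

From (3.1) and (3.3),

$$F(u_n,t_n)\subseteq F(x_n,t_n)-\varepsilon_ne+K\subseteq C+(\delta-\varepsilon_n)e+\operatorname{int}K\subseteq C+\operatorname{int}K.$$

Thus $F(z',t_n)<_K^l C<_K^l F(u_n,t_n)$. Applying (2.1) to $u_n$ and $z'$, we obtain

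$$C<_K^l F(u_n,t_n)<_K^l F(z',t_n)<_K^l C.$$

This contradicts Lemma 2.1(ii). Hence $\bar x\in l\text{-WMin}(F,\bar t)$. □

**Remark 3.1.** (i) The proof extracts one subsequence and takes no limit in $Y$. It never needs $\{u_n\}$ to converge. The proof in [11] extracts three subsequences, and it uses [3, Theorem 4.1] together with the sequential characterizations of both semicontinuities.

(ii) We have not used the closedness of $K$, nor the standing assumption of [11] that $M(t)$ is compact for $t\neq\bar t$.

For compact-valued objectives, weak minimality is often expressed by saying that no feasible value is strictly smaller; see [1, Definition 2.4]. The next example shows that the hypotheses of Theorem 3.1 do not allow this reformulation for the perturbed problems. This is why we draw the contradiction from $C$ and not from a value of $F$.

**Example 3.1.** Take $X=Y=Z=\mathbb R$, $K=\mathbb R_+$, $T=[0,1]$, $M(t)=[0,1]$ and

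$$F(x,t):=\begin{cases}\{x\},&t=0,\\ ]x,x+t[,&t>0.\end{cases}$$

The hypotheses of Theorem 3.1 hold at $\bar t=0$. For $t>0$, we have $F(z,t)<_K^l F(x,t)$ exactly when $z\le x$. Hence $l\text{-WMin}(F,t)=\{0\}$, although $F(0,t)<_K^l F(0,t)$.

The proof also works with the usual cone versions of the hypotheses on $F$; see [2, 9]. A set is *$K$-compact* if each of its covers by sets $V_\alpha+K$, with $V_\alpha$ open, has a finite subcover. A map $G$ with values in $Y$ is *$K$-continuous* at $\bar p$ if, for each open $V\subseteq Y$, the following hold:

- if $G(\bar p)\subseteq V$, then $G(p)\subseteq V+K$ for all $p$ near $\bar p$;
- if $G(\bar p)$ meets $V$, then $G(p)$ meets $V-K$ for all $p$ near $\bar p$.

**Theorem 3.2.** *Let $M(\bar t)$ be compact and let $M$ be continuous at $\bar t\in T$. Suppose that, for every $x\in M(\bar t)$, the set $F(x,\bar t)$ is $K$-compact and $F$ is $K$-continuous at $(x,\bar t)$. Then $(\mathrm P(\bar t))$ is globally LP well-posed.*

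*Proof.* The preceding proof applies compactness of $F(\bar x,\bar t)$ and upper semicontinuity of $F$ only to open sets of the form $V=A+\operatorname{int}K$, for which $V+K=V$. It applies lower semicontinuity of $F$ only to the sets $V=c-\operatorname{int}K$, for which $V-K=V$. So it remains valid without change. □

## 4. Characterizations and stability

For completeness, we include the characterizations in [11, Theorems 4.9, 4.14, 4.16 and Corollary 4.2]. The argument is a condensed form of the standard one used there, and no novelty is claimed for it.

For $t\in T$ and $\varepsilon\ge0$, let $S^e(t,\varepsilon)$ be the set of all $x\in M(t)+\mathcal B_X[\varepsilon]$ such that $F(x,t)\le_K^l F(u,t)+\varepsilon e$ for some $u\in l\text{-WMin}(F,t)$. These sets increase with $\varepsilon$. The global LP minimizing sequences corresponding to $\{t_n\}$ are exactly those with $x_n\in S^e(t_n,\varepsilon_n)$ for some $\varepsilon_n\downarrow0$. Moreover,

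$$S^e(t,0)=l\text{-WMin}(F,t).\tag{4.1}$$

The inclusion $\supseteq$ follows by taking $u=x$. For the other, let $x\in S^e(t,0)$ with associated point $u$, and let $z\in M(t)$ satisfy $F(z,t)<_K^l F(x,t)$. Then $F(z,t)<_K^l F(u,t)$, so (2.1) gives $F(x,t)\le_K^l F(u,t)<_K^l F(z,t)$, as required.

**Theorem 4.1** ([11]). *Let $\bar t\in T$ and $W:=l\text{-WMin}(F,\bar t)$. The following are equivalent:*

(i) *$(\mathrm P(\bar t))$ is globally LP well-posed;*

(ii) *$W$ is compact and $S^e$ is upper semicontinuous at $(\bar t,0)$;*

(iii) *$W$ is compact and $ex(S^e(t_n,\varepsilon_n),W)\to0$ whenever $t_n\to\bar t$ and $\varepsilon_n\downarrow0$.*

*Each of them implies*

(iv) *$\operatorname{Ls}S^e(t_n,\varepsilon_n)\subseteq W$ whenever $t_n\to\bar t$ and $\varepsilon_n\downarrow0$.*

*If $M(\bar t)$ is compact and $M$ is upper semicontinuous at $\bar t$, then all four statements are equivalent.*

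*Proof.* (i)⇒(ii). Every sequence in $W$ is a global LP minimizing sequence for $t_n\equiv\bar t$, so $W$ is compact. Suppose upper semicontinuity fails. By (4.1) and monotonicity in $\varepsilon$, there are an open set $V\supseteq W$, parameters $t_n\to\bar t$ and points $x_n\in S^e(t_n,1/n)\setminus V$. This minimizing sequence has no cluster point in $W$, contrary to (i).

(ii)⇒(iii). Apply upper semicontinuity to the open sets $W+\mathcal B_X(r)$, $r>0$.

(iii)⇒(i). Every global LP minimizing sequence satisfies $d(x_n,W)\to0$, so Lemma 2.1(i) applies.

(i)⇒(iv). Each point of $\operatorname{Ls}S^e(t_n,\varepsilon_n)$ is the limit of a global LP minimizing sequence corresponding to a subsequence of $\{t_n\}$. It therefore lies in $W$.

(iv)⇒(i). Under the additional assumptions on $M$, the first paragraph of the proof of Theorem 3.1 gives every global LP minimizing sequence a convergent subsequence. By (iv), its limit lies in $W$. □

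**Corollary 4.1.** *Under the hypotheses of Theorem 3.1 or Theorem 3.2, the set $l\text{-WMin}(F,\bar t)$ is compact and the map $l\text{-WMin}(F,\cdot)$ is upper semicontinuous at $\bar t$.*

*Proof.* The problem is globally LP well-posed, so Theorem 4.1(ii) holds. Restrict $S^e$ to $\varepsilon=0$ and use (4.1). □

In particular, we recover [3, Theorem 4.1] in the form quoted as Theorem 4.11 of [11].

## 5. Conclusions

When the data are continuous and compact-valued at the reference parameter, global LP well-posedness follows from one convergent subsequence, one finite cover, and the existence of a minimal element in a finite ordered set. Cone-continuity and cone-compactness suffice for the objective map. Upper semicontinuity of the solution map, which the original proof takes as its starting point, follows as a consequence.
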